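\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{^{\top}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\argmin}{\operatorname*{arg\,min}}

\title{The Oracle Property of Adaptive Elastic Net S-Estimators up to the Exact-Fit Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive PENSE is a robust regularized regression estimator whose oracle property is known for a fixed number $p$ of predictors. We determine how fast $p$ may grow with the sample size $n$. If $\delta$ is the breakdown parameter, the unmodified estimator has the oracle property when $\limsup p/n<1-\delta$. The errors need no moments, and the predictors may be any well-conditioned linear transformation of independent variables with four moments and a mild anti-concentration property. Consistent selection needs no sparsity. The threshold is sharp: above it there is a Normal model with two relevant predictors in which no choice of the penalty levels, even a data-driven one, recovers the signs consistently. The main step is to prove that all near-minimizers of the non-convex S-loss are consistent in the maximum norm when $p$ is proportional to $n$.
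\end{abstract}

\section{Introduction}

We consider independent observations from the linear regression model
\begin{equation}\label{eq:model}
y_i=x_i\tr\beta^0+u_i,\qquad i=1,\dots,n,
\end{equation}
with random predictors $x_i\in\R^p$ and errors $u_i$ of unknown scale that may have no finite moments. An estimator has the oracle property if it finds the $s$ non-zero entries of $\beta^0$ and estimates them as accurately as if their positions were known.

S-estimators (Rousseeuw and Yohai, 1984) minimize a robust scale of the residuals, so they need no preliminary scale estimate. Kepplinger (2021) combined the penalized S-estimator PENSE of Cohen Freue et al.\ (2019) with the adaptive penalties of Zou (2006) and Zou and Zhang (2009). The resulting adaptive PENSE takes its penalty weights from a Ridge-penalized S-estimate. Theorem~2 of that paper proves the oracle property for fixed $p$. The same restriction applies to the oracle theorems for the adaptive MM-LASSO (Smucler and Yohai, 2017) and the adaptive $\tau$-LASSO (Mozafari-Majd and Koivunen, 2023). In applications, however, $p$ is often comparable to $n$ or larger.

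The available theory for growing dimension does not settle the matter. Unpenalized S-estimators are consistent if $p/n\to0$, and asymptotically Normal essentially if $p^3/n\to0$ (Davies, 1990; Smucler, 2016). Loh (2017) and Mei et al.\ (2018) treat bounded M-losses with $p\gg n$, but for a given scale, a constrained parameter space, and $s\log p$ small relative to $n$. Such arguments do not apply to the first stage of adaptive PENSE, which is not sparse and cannot be expected to be consistent in the Euclidean norm unless $p/n\to0$.

For $p$ proportional to $n$, M-estimators with convex losses are well understood (Donoho and Montanari, 2016; El Karoui, 2018; Lei et al., 2018). For non-convex losses, Montanari and Saeed (2026) study local minimizers under Normal predictors, including those of Tukey's loss at a given scale, and Liu et al.\ (2026) derive precise asymptotics for a class of M-estimators. Montanari and Saeed (2022) show that the minimal value of a non-convex empirical risk is insensitive to the law of the predictors, provided the parameter is restricted to directions with nearly Normal projections. We know of no result that controls the coordinates of a global minimizer of the S-loss in this regime.

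Our first contribution is such a result. It holds until $p/n$ reaches $1-\delta$, where the S-loss can be driven to zero by an exact fit. It covers all near-minimizers, non-Normal predictors and a small fraction of arbitrary outliers, and it assumes neither uniqueness nor local convexity. From it we derive the oracle property of adaptive PENSE on the same range, with consistent selection even if $s$ is proportional to $n$.

Our second contribution is a converse. If $p/n$ stays above $1-\delta$, in particular if $p\gg n$, adaptive PENSE can fail for all penalty levels simultaneously.

Section~\ref{sec:method} recalls the estimator, Section~\ref{sec:theory} states and discusses the results, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\subsection{Notation}

As in the theoretical part of Kepplinger (2021), the intercept is omitted. The first $s\ge1$ entries of $\beta^0$ are non-zero and the others are zero. Subscripts $\I$ and $\II$ refer to these two groups, and $\beta_{\min}=\min_{j\le s}|\beta_j^0|$. The quantities $p$, $s$, $\beta^0$ and the law of the predictors may depend on $n$. We write $\|\cdot\|$ for the Euclidean and the operator norm, and
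\[
\ell_n=\sqrt{(\log n)/n},\qquad \eta_n=n^{-1/12}\log n .
\]

\section{Adaptive PENSE}\label{sec:method}

Fix $\delta\in(0,1/2]$. The M-scale of $r\in\R^n$ is
\[
\hat\sigma(r)=\inf\Big\{\sigma>0:\ \frac1n\sum_{i=1}^n\rho(r_i/\sigma)\le\delta\Big\},
\]
and $\hat\sigma(\beta)$ is short for $\hat\sigma(y-X\beta)$. With $\psi=\rho'$ we assume the following.
\begin{enumerate}[label={[A\arabic*]},series=ass]
\item\label{A1} $\rho$ is even and twice differentiable, $\psi'$ is Lipschitz, $\rho(0)=0$, and $\rho(t)=1$ for $|t|\ge1$.
\item\label{A2} $\psi(t)>0$ for $0<t<1$.
\end{enumerate}
Tukey's bisquare function satisfies both conditions. The preliminary estimate and the adaptive PENSE estimate are any global minimizers
\begin{align}
\tilde\beta&\in\argmin_\beta\ \hat\sigma^2(\beta)+\frac{\tilde\lambda}{2}\|\beta\|^2,\label{eq:pilot}\\
\hat\beta&\in\argmin_\beta\ \hat\sigma^2(\beta)+\lambda\sum_{j=1}^p\omega_j\Big(\frac{1-\alpha}{2}\beta_j^2+\alpha|\beta_j|\Big),\qquad\omega_j=|\tilde\beta_j|^{-\zeta}.\label{eq:ada}
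\end{align}
An infinite weight forces the corresponding coefficient to be zero.

The M-scale vanishes as soon as $\lceil(1-\delta)n\rceil$ residuals are zero. For predictors in general position this can be achieved whenever $p\ge(1-\delta)n$. We therefore call $p/n=1-\delta$ the exact-fit boundary.

\section{Asymptotic theory}\label{sec:theory}

Let the pairs $(x_i,u_i)$ be independent copies of $(x,u)$. We assume that the following hold for a constant $K\ge1$.
\begin{enumerate}[label={[A\arabic*]},resume=ass]
\item\label{A3} $x=Az$, where $A$ is a $p\times q$ matrix, $q\le Kn$, and the eigenvalues of $\Sigma=AA\tr$ lie in $[1/K,K]$. The entries of $z$ are independent, with mean $0$, variance $1$ and fourth moments at most $K$.
\item\label{A4} $\PP(|z\tr w-t|\le1/K)\le1-\delta-1/K$ for all unit vectors $w\in\R^q$ and all $t\in\R$.
\item\label{A5} $u$ is independent of $z$ and has a fixed continuous, even density $f_0$, which is non-increasing in $|u|$ and strictly decreasing in $|u|$ near $0$.
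\end{enumerate}
Assumption \ref{A4} is a uniform version of the usual requirement that no hyperplane carries mass $1-\delta$. It allows discrete predictors. Assumption \ref{A5} allows Cauchy and all other symmetric stable errors. Let $\sigma_0$ be the solution of $\E\rho(u/\sigma_0)=\delta$.

We begin with the unpenalized S-loss.

\begin{theorem}\label{thm:S}
Assume \ref{A1}--\ref{A5} and $p\le\kappa n$ with $\kappa<1-\delta$. There are $c,C>0$ such that the following holds with probability tending to one. Replace any $k$ observations by arbitrary values and compute $\hat\sigma$ from the resulting sample. If $\eta\ge0$ and $\eta+k/n\le c$, then every $\beta$ with $\hat\sigma(\beta)\le\inf_{\beta'}\hat\sigma(\beta')+\eta$ satisfies
\[
\|\beta-\beta^0\|_\infty\le C\sqrt{\eta+k/n+\eta_n}.
\]
\end{theorem}

The idea is that holding one coefficient at a wrong value adds independent noise to the errors. The other $p-1$ coefficients overfit heavily, and we must show that they cannot absorb this noise. For Normal noise we use the perturbation argument with which Ding et al.\ (2015) bound the set of near-maximizers of a Gaussian field. For other noise we prove a version of the inequality of Anderson (1955) that survives the minimization (Lemma~\ref{lem:anderson}). Its proof rests on the ultrametricity theorem of Panchenko (2013a). The minimum in that lemma is the ground state of a spherical perceptron model. A formula for the free energy of such models was recently given by OpenAI (2026), but we do not need it.

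Our main result is the oracle property. The size of the penalty on the relevant coefficients is measured by
\[
\pi_n=\lambda\,\beta_{\min}^{-\zeta}\big(\sqrt s+\|\beta^0\|\big).
\]

\begin{theorem}\label{thm:oracle}
Assume \ref{A1}--\ref{A5} and $s\le p\le\kappa n$ with $\kappa<1-\delta$. Fix $\alpha\in(0,1]$ and $\zeta\ge1$, and let $\tilde\lambda\ge0$ and $\lambda>0$ satisfy
\begin{equation}\label{eq:tuning}
\tilde\lambda(1+\|\beta^0\|^2)=O(\eta_n),\qquad \pi_n=O(n^{-1/2}),\qquad\frac{\lambda\,\eta_n^{-\zeta/2}}{\sqrt s\,\ell_n}\to\infty .
\end{equation}
Then, for any choice of minimizers in \eqref{eq:pilot} and \eqref{eq:ada}:
\begin{enumerate}[label=(\roman*)]
\item $\PP(\sgn\hat\beta=\sgn\beta^0)\to1$ and $\|\hat\beta-\beta^0\|_\infty=O_p(\sqrt{\eta_n})$;
\item if moreover $\sqrt n\,\pi_n\to0$ and $s\log n=o(\sqrt n)$, then for all deterministic unit vectors $v_n\in\R^s$, with $\Sigma_\I=\E[x_\I x_\I\tr]$,
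\[
\sqrt n\,v_n\tr\Sigma_\I^{1/2}(\hat\beta_\I-\beta^0_\I)\xrightarrow{d}N\Big(0,\ \sigma_0^2\,\frac{\E[\psi(u/\sigma_0)^2]}{(\E[\psi'(u/\sigma_0)])^2}\Big).
\]
\end{enumerate}
\end{theorem}

Suppose $\beta^0_\I$ is fixed, as in Kepplinger (2021). Then all conditions hold for $\tilde\lambda=O(n^{-1/2})$ and
\[
n^{-1/2-\zeta/24}(\log n)^{(1+\zeta)/2}\ll\lambda\ll n^{-1/2},
\]
and the limit law is the same as for fixed $p$. This includes the common choice $\zeta=1$, for which the earlier conditions $\lambda=O(n^{-1/2})$ and $\lambda n^{\zeta/2}\to\infty$ are incompatible.

Part (i) requires no sparsity. If the non-zero $|\beta_j^0|$ lie between two positive constants, then \eqref{eq:tuning} holds for every $s\le p$ with $\tilde\lambda=\lambda=1/n$ and $\zeta>24$.

The larger dimension has a price. The fixed-$p$ theorem needs only second moments of the predictors and no structure such as \ref{A3}. It does not ask for $f_0$ to be continuous or $\psi'$ to be Lipschitz, and for large $\zeta$ it allows smaller $\lambda$. The condition on $p/n$, however, cannot be relaxed.

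\begin{theorem}\label{thm:fail}
Assume \ref{A1} and \ref{A2}, and let $\kappa>1-\delta$ and $\bar\zeta\ge1$. There is $h\in(0,1)$ with the following property. Let $z_0,\dots,z_p$ be independent standard Normal variables and
\[
x_2=z_1+hz_2,\quad x_3=z_2+hz_3,\quad x_j=z_j\ \ (j\ne2,3),\quad y=(x_2-x_1)/h+hz_0 .
\]
If $p\ge\kappa n$, the probability that $\sgn\hat\beta=\sgn\beta^0$ for some $\tilde\lambda>0$, $\lambda\ge0$, $\alpha\in[0,1]$, $\zeta\in[1,\bar\zeta]$ and some choice of minimizers is at most $1/2+o(1)$.
\end{theorem}

This model satisfies \ref{A3}--\ref{A5} and has two fixed non-zero coefficients. Adaptive PENSE thus has the oracle property in it below the exact-fit boundary. For $p\ge\kappa n$, neither cross-validation nor any other rule for choosing the hyper-parameters in the stated ranges restores the property. The value $\tilde\lambda=0$ is excluded because every exact fit would then solve \eqref{eq:pilot}.

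\section{Conclusions}\label{sec:concl}

Over the models considered here, $p/n=1-\delta$ is the sharp threshold for the oracle property of adaptive PENSE. A larger breakdown parameter therefore reduces the number of predictors for which the guarantee holds. The failure above the threshold comes from the weights supplied by the Ridge stage, which suggests using a different preliminary estimate there.

We do not expect the exponent in $\eta_n$ to be optimal, and improving it would relax the requirements on $\beta_{\min}$ and $\zeta$. The case $p/n\to1-\delta$ remains open. Like the fixed-$p$ theory, our results concern global minimizers and do not show that a given algorithm finds them.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Anderson, T.W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6.
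\item Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.
\item Cohen Freue, G.V., Kepplinger, D., Salibi\'an-Barrera, M. and Smucler, E. (2019). Robust elastic net estimators for variable selection and identification of proteomic biomarkers. \emph{Ann. Appl. Stat.} 13.
\item Davies, L. (1990). The asymptotics of S-estimators in the linear regression model. \emph{Ann. Statist.} 18.
\item Ding, J., Eldan, R. and Zhai, A. (2015). On multiple peaks and moderate deviations for the supremum of Gaussian field. \emph{Ann. Probab.} 43. arXiv:1311.5592.
\item Donoho, D. and Montanari, A. (2016). High dimensional robust M-estimation: asymptotic variance via approximate message passing. \emph{Probab. Theory Related Fields} 166.
\item El Karoui, N. (2018). On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. \emph{Probab. Theory Related Fields} 170.
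\item Kepplinger, D. (2021). Robust variable selection and estimation via adaptive elastic net S-estimators for linear regression. arXiv:2107.03325.
\item Lata\l a, R. (2005). Some estimates of norms of random matrices. \emph{Proc. Amer. Math. Soc.} 133.
\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\item Lei, L., Bickel, P.J. and El Karoui, N. (2018). Asymptotics for high dimensional regression M-estimates: fixed design results. \emph{Probab. Theory Related Fields} 172.
\item Liu, S.X., Adhikari, T. and Pandit, P. (2026). Precise asymptotics of non-convex M-estimators. arXiv:2611.30798.
\item Loh, P.-L. (2017). Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. \emph{Ann. Statist.} 45.
\item Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. \emph{Ann. Statist.} 46.
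\item Montanari, A. and Saeed, B. (2022). Universality of empirical risk minimization. arXiv:2202.08832.
\item Montanari, A. and Saeed, B. (2026). Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969.
\item Mozafari-Majd, E. and Koivunen, V. (2023). The adaptive $\tau$-Lasso: robustness and oracle properties. arXiv:2304.09310.
\item OpenAI (2026). The free energy of the spherical random perceptron. Preprint, github.com/openai/math.
\item Panchenko, D. (2013a). The Parisi ultrametricity conjecture. \emph{Ann. of Math.} 177.
\item Panchenko, D. (2013b). \emph{The Sherrington--Kirkpatrick Model}. Springer.
\item Rousseeuw, P. and Yohai, V. (1984). Robust regression by means of S-estimators. In \emph{Robust and Nonlinear Time Series Analysis}. Springer.
\item Rudelson, M. and Vershynin, R. (2008). The Littlewood--Offord problem and invertibility of random matrices. \emph{Adv. Math.} 218.
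\item Smucler, E. (2016). Asymptotic statistical properties of redescending M-estimators in linear models with increasing dimension. arXiv:1612.05951.
\item Smucler, E. and Yohai, V.J. (2017). Robust and sparse estimators for linear regression models. \emph{Comput. Statist. Data Anal.} 111.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Zou, H. (2006). The adaptive lasso and its oracle properties. \emph{J. Amer. Statist. Assoc.} 101.
\item Zou, H. and Zhang, H.H. (2009). On the adaptive elastic-net with a diverging number of parameters. \emph{Ann. Statist.} 37.
\end{list}}

\appendix
\section{Proofs}

Except in Section~\ref{app:fail}, we assume \ref{A1}--\ref{A5} and $p\le\kappa n$ with $\kappa<1-\delta$. Positive constants $c,C$ may change from line to line and, unless stated otherwise, depend only on $\rho,\delta,f_0,K,\kappa$. The sample size is large, and ``with high probability'' (w.h.p.) means with probability $1-O(1/n)$. We enlarge $K$ so that a standard Normal $z$ satisfies \ref{A3} and \ref{A4}.

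The vector $w=A\tr(\beta-\beta^0)$ ranges over a $p$-dimensional subspace $V\subset\R^q$, and $\|w\|^2$ is within a factor $K$ of $\|\beta-\beta^0\|^2$. Write
\[
r_i=u_i-z_i\tr w,\qquad L_\sigma(w)=\frac1n\sum_i\rho(r_i/\sigma),\qquad\varphi(t)=t\psi(t).
\]
If $\hat\sigma(r)=\sigma>0$, then $L_\sigma(w)=\delta$. If also $\sum_i\varphi(r_i/\sigma)>0$, the implicit function theorem gives
\begin{equation}\label{eq:grad}
\frac{\partial\hat\sigma^2(r)}{\partial r_i}=\frac{2\sigma\,\psi(r_i/\sigma)}{\sum_l\varphi(r_l/\sigma)} .
\end{equation}
We use three standard facts repeatedly.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} $|L_\sigma-L_{\sigma'}|\le\|\varphi\|_\infty|\log(\sigma/\sigma')|$. Bounds on a grid of mesh $1/n$ therefore extend to a compact interval of positive scales at cost $C/n$.
\item\label{F2} By McDiarmid's inequality, $\inf_TL_\sigma$ and $\sup_T|L_\sigma-\E L_\sigma|$, for a deterministic set $T$, each deviate from their mean by more than $t$ with probability at most $2e^{-2nt^2}$.
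\item\label{F3} Let $f(u,\cdot)$ be 1-Lipschitz and let $w$ range over the ball of radius $b$ in a $d$-dimensional subspace. By symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12), the centered average of $f(u_i,z_i\tr w)-f(u_i,0)$ has expected absolute supremum at most $4b\sqrt{d/n}$.
\end{enumerate}

\subsection{Preliminary results on the M-scale}

The first lemma is where the exact-fit boundary enters. The division into nearly sparse and spread directions is borrowed from Rudelson and Vershynin (2008).

\begin{lemma}\label{lem:small}
There is $\epsilon>0$ such that w.h.p., for all $w\in V$,
\[
\#\{i:|r_i|\le\epsilon(1+\|w\|)\}\le(1-\delta-3\epsilon)n .
\]
\end{lemma}

\begin{proof}
Choose $0<\gamma\le1/(4K)$ with $\kappa\le1-\delta-4\gamma$, and put $M=(2+4\sqrt K)/\gamma$. By \ref{F3} and McDiarmid's inequality, w.h.p.\ $n^{-1}\sum_i\min(|z_i\tr v|,M)\le2+4\sqrt K$ for all unit $v\in\R^q$. Hence
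\begin{equation}\label{eq:few}
\#\{i:|z_i\tr v|>M\|v\|\}\le\gamma n\qquad\text{for all }v\in\R^q .
\end{equation}
We claim that for a small $\epsilon'\le1/(4K)$, w.h.p.,
\begin{equation}\label{eq:slab}
\#\{i:|au_i-z_i\tr w|\le\epsilon'\}\le(1-\delta-2\gamma)n\qquad\text{for all $a\in\R$ and unit }w\in V.
\end{equation}
Write $w=w'+w''$, where $w'$ keeps the at most $\sqrt n$ entries exceeding $n^{-1/4}$ in absolute value.

Suppose $\|w''\|\le1/(4KM)$, so that $\|w'\|\ge1/2$. By \eqref{eq:few}, all but $\gamma n$ of the indices in \eqref{eq:slab} satisfy $|au_i-z_i\tr w'|\le\|w'\|/K$. By \ref{A4}, this slab has probability at most $1-\delta-4\gamma$. There are $e^{O(\sqrt n\log n)}$ possible supports of $w'$, and for each of them the slabs form a class of VC dimension $O(\sqrt n)$. By the Vapnik--Chervonenkis inequality, w.h.p.\ all empirical frequencies are within $\gamma$ of the probabilities. This gives \eqref{eq:slab} for such $w$.

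For the remaining $w$, the Berry--Esseen theorem applied to $z\tr w''$ gives
\[
\sup_t\PP(|z\tr w-t|\le4\epsilon')\le C\epsilon'
\]
for large $n$, with $C$ independent of $\epsilon'$. These $w$ contain an $(\epsilon'/M)$-net of size at most $(3M/\epsilon')^p$. If \eqref{eq:slab} fails, then by \eqref{eq:few} some net point $w$ and some $a$ satisfy $|au_i-z_i\tr w|\le2\epsilon'$ on a set $I$ with $|I|\ge p+\gamma n$. Let $i_0$ maximize $|u_i|$ over $I$. Then $|z_i\tr w-(u_i/u_{i_0})z_{i_0}\tr w|\le4\epsilon'$ for all $i\in I$. Condition on the errors and on $z_{i_0}$, and sum over $I$ and $w$. The probability is at most
\[
2^n(3M/\epsilon')^p(C\epsilon')^{p+\gamma n-1}\le e^{-n}
\]
for small $\epsilon'$. This proves \eqref{eq:slab}.

Now choose $b\in(0,1)$ with $\PP(|u|\le2Mb)\le\gamma/2$ and let $\epsilon=\min(\epsilon'b/2,\gamma/2)$. For $\|w\|\ge b$ the lemma follows from \eqref{eq:slab}. For $\|w\|<b$, all but $\gamma n$ of the counted indices have $|u_i|\le2Mb$. W.h.p.\ the count is then at most $2\gamma n\le(1-\delta-3\epsilon)n$.
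\end{proof}

Decrease $\epsilon$ so that $\epsilon<\sigma_0$ and $\E\rho(u/(2\sigma_0))\le\delta-2\epsilon$. From now on,
\[
\cS=[\epsilon,2\sigma_0],\qquad R=2\sigma_0/\epsilon .
\]
Call a random variable $\xi$ \emph{regular} if it is centered, independent of $u$, and satisfies $\E\xi^2\le R^2$ and $\E\xi^4\le(K+3)(\E\xi^2)^2$. For example, $z\tr w$ is regular if $\|w\|\le R$. By the Paley--Zygmund inequality, a regular $\xi$ with variance $t^2$ satisfies
\begin{equation}\label{eq:PZ}
\PP(|\xi|\ge t/2)\ge c .
\end{equation}
For $y\ge0$ define
\begin{equation}\label{eq:D}
D_y(a)=\PP(|u|\le y)-\PP(|u+a|\le y)=\int_0^{|a|}\{f_0(y-t)-f_0(y+t)\}\,dt .
\end{equation}
By \ref{A5}, $D_y$ is non-decreasing in $|a|$ and convex on $[0,y]$.

\begin{lemma}\label{lem:pop}
For $\sigma\in\cS$ and regular $\xi$, we have $\E\psi'(u/\sigma)>0$ and
\[
\E\rho((u+\xi)/\sigma)-\E\rho(u/\sigma)\ge c\,\E\xi^2 .
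\]
\end{lemma}

\begin{proof}
Integration by parts gives $\E\psi'(u/\sigma)=-\sigma\int\psi(t/\sigma)\,df_0(t)>0$. The function
\[
a\mapsto\E\rho((u+a)/\sigma)-\E\rho(u/\sigma)=\int_0^1\psi(t)D_{\sigma t}(a)\,dt
\]
is even and non-decreasing in $|a|$. Its second derivative is continuous in $(a,\sigma)$ and positive at $a=0$. So the function is at least $c\min(a^2,1)$, and \eqref{eq:PZ} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:basic}
W.h.p.\ the following hold for all $w\in V$ and $\sigma\in\cS$.
\begin{enumerate}[label=(\alph*)]
\item $L_{2\sigma_0}(0)\le\delta-\epsilon$ and $L_{\epsilon(1+\|w\|)}(w)\ge\delta+3\epsilon$. In particular, $\hat\sigma(r)\ge\epsilon(1+\|w\|)$.
\item If $L_\sigma(w)\le\delta+\epsilon$, then $\|w\|\le R$, and the averages of $\varphi(r_i/\sigma)$ and $\psi(r_i/\sigma)^2$ are at least $c$.
\item If $\|w\|\le R$, then $L_\sigma(w)-L_\sigma(0)\ge c\|w\|^2-C(p/n+\ell_n)$.
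\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Hoeffding's inequality and Lemma~\ref{lem:small}.

In (b), part (a) forces $\epsilon(1+\|w\|)<\sigma$, so $\|w\|\le R$. Choose $t_1<1$ with $(\delta+\epsilon)/\rho(t_1)\le\delta+2\epsilon$. At most $(\delta+2\epsilon)n$ of the numbers $|r_i|/\sigma$ exceed $t_1$, and by Lemma~\ref{lem:small} at least $(\delta+3\epsilon)n$ exceed $1/R$. So at least $\epsilon n$ lie in $[1/R,t_1]$, where $\psi$ and $\varphi$ are bounded away from zero.

For (c), apply \ref{F2} and \ref{F3} on grids of mesh $1/n$ for the scale and the radius, and use \ref{F1}. This gives $|L_\sigma(w)-\E L_\sigma(w)|\le C\|w\|\sqrt{p/n}+C\ell_n$ uniformly. Combine this with Lemma~\ref{lem:pop}.
\end{proof}

The sublevel sets of $\hat\sigma$ are closed. By part (a), the minimizers in \eqref{eq:pilot} and \eqref{eq:ada} therefore exist w.h.p., also when $\tilde\lambda=0$.

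\subsection{Preliminary results for Normal predictors}

In this subsection $p\ge2$, and $G$ is a matrix with independent standard Normal rows $g_i$ of the appropriate dimension. For a random variable $U$ with independent copies $U_i$, independent of $G$, put
\[
\cM_\sigma(U)=\E\min_{\substack{w\in\R^{p-1}\\ \|w\|\le R}}\frac1n\sum_i\rho\Big(\frac{U_i-g_i\tr w}{\sigma}\Big),\qquad
\mu_\sigma=\E\inf_{w\in\R^p}\frac1n\sum_i\rho\Big(\frac{u_i-g_i\tr w}{\sigma}\Big).
\]
By symmetry, $\cM_\sigma(U)$ depends only on the law of $|U|$.

We need the following known result. Let $(Q_{ll'})_{l,l'\ge1}$ be a random symmetric positive semi-definite array with unit diagonal, whose law is invariant under finite permutations of the indices. Suppose it satisfies the Ghirlanda--Guerra identities: for all $m\ge2$, $k\ge1$ and continuous functions $\Gamma$ of $(Q_{ll'})_{l,l'\le m}$,
\begin{equation}\label{eq:GG}
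m\,\E[\Gamma Q_{1,m+1}^k]=\E[\Gamma]\,\E[Q_{12}^k]+\sum_{l=2}^m\E[\Gamma Q_{1l}^k].
\end{equation}
Then almost surely
\begin{equation}\label{eq:ultra}
Q_{ab}\ge\min(Q_{ac},Q_{bc})\ge0\qquad\text{for all indices }a,b,c .
\end{equation}
This combines the Dovbysh--Sudakov representation and Talagrand's positivity principle (Panchenko, 2013b, Chapters 1 and 2) with Theorem~1 of Panchenko (2013a).

\begin{lemma}\label{lem:anderson}
If $\PP(|U'|\le y)\le\PP(|U|\le y)+d$ for all $y\ge0$, then
\[
\cM_\sigma(U)\le\cM_\sigma(U')+d+o(1),
\]
where the $o(1)$ is uniform in $U$, $U'$, $\sigma\in\cS$ and $p\le n$.
\end{lemma}

\begin{proof}
\emph{Step 1: reductions.} Couple the $t$-quantile of $|U|$ with the quantile of $|U'|$ at $t+d$ modulo 1. Then $\PP(|U|>|U'|)\le d$. Setting $U=0$ on this event changes $\cM_\sigma(U)$ by at most $d$. We may thus assume $|U|\le|U'|$ and $d=0$.

For $b\in[0,R]$ and $B\ge1$ let
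\[
F(U)=\log\int\exp\Big\{-B\sum_i\rho\big((U_i-b\,g_i\tr w)/\sigma\big)\Big\}\,dw,
\]
where $dw$ is the uniform probability measure on the unit sphere of $\R^{p-1}$. The average loss is $C\|G\|/\sqrt n$-Lipschitz in $w$, and a cap of radius $h<1$ has measure at least $(h/3)^n$. Together with \ref{F2}, this shows that $\cM_\sigma(U)$ is within $Ch+B^{-1}\log(3/h)+o(1)$ of the minimum of $-\E F(U)/(Bn)$ over $b\in h\mathbb Z\cap[0,R]$. It therefore suffices to prove $\E F(U')-\E F(U)\le o(n)$ for fixed $b$ and $B$, along any sequence of $U,U',\sigma,p$.

\emph{Step 2: perturbation.} This step follows Panchenko (2013b, Section 3.2). Let $H_k$ be independent centered Gaussian fields on the sphere with covariances $(w\tr w')^k$. Let $\theta_k$ be independent and uniform on $[\vartheta_k,2\vartheta_k]$, where $\vartheta_k=2^{-k}n^{3/8}$. In the rest of this proof $\E$ is conditional on $\theta$. Add $\sum_{k\le n}\theta_kH_k(w)$ to the exponent in $F$. By Jensen's inequality, this changes $\E F$ by at most $n^{3/4}$.

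Replace $U_i$ by $U_i'$ one row at a time. Let $F_i$ be the perturbed log-integral with $U'$ in the rows before $i$, with $U$ in the rows after $i$, and with row $i$ deleted. Let $\langle\cdot\rangle$ average over independent draws $w^1,w^2,\dots$ from the probability measure proportional to its integrand. With $\chi=1-e^{-B\rho(\cdot/\sigma)}$, the perturbed difference equals $\sum_iT_i$, where
\[
T_i=\E\log\langle1-\chi(U_i'-b\,g_i\tr w^1)\rangle-\E\log\langle1-\chi(U_i-b\,g_i\tr w^1)\rangle\in[-B,B].
\]

Fix $k$ and regard $F_i$ as a convex function of $\theta_k\in[0,3\vartheta_k]$. Its variance is $O(n)$ by the Efron--Stein and Gaussian Poincar\'e inequalities. We have $F_i'=\langle H_k\rangle$ and $F_i''=\langle(H_k-\langle H_k\rangle)^2\rangle$. With $Q_{ll'}=(w^l)\tr w^{l'}$, Gaussian integration by parts gives
\[
\E F_i'=\theta_k(1-\E\langle Q_{12}^k\rangle)\in[0,6\vartheta_k].
\]
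So the $\theta$-average of $\E F_i''$ is at most 6. For $t=n^{1/4}$, convexity gives
\[
\E|F_i'(\theta_k)-\E F_i'(\theta_k)|\le\E F_i'(\theta_k+t)-\E F_i'(\theta_k-t)+O(\sqrt n/t),
\]
and the $\theta$-average of the right side is $O(n^{1/4})$. Hence the $\theta$-average of
\[
e_k=\theta_k^{-1}\E\langle|H_k-\E\langle H_k\rangle|\rangle
\]
tends to zero for each $k$, uniformly in $i$. Integrating by parts in $\E\langle\Gamma H_k(w^1)\rangle-\E\langle\Gamma\rangle\E\langle H_k\rangle$ shows that \eqref{eq:GG} holds under $\E\langle\cdot\rangle$ up to an error $\|\Gamma\|_\infty e_k$.

Suppose the required bound fails. Then along a subsequence there are $\gamma>0$ and $i=i_n$ for which the $\theta$-average of $T_i$ is at least $2\gamma$. So $T_i\ge\gamma$ with $\theta$-probability at least $\gamma/B$. By Markov's inequality applied to $\sum_k2^{-k}\min(1,e_k)$, we can choose $\theta$ depending on $n$ such that $T_i\ge\gamma$ and $e_k\to0$ for every $k$. Along a further subsequence, $Q$ converges in law. The limit satisfies \eqref{eq:GG} and hence \eqref{eq:ultra}.

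\emph{Step 3: monotonicity.} For an $m\times m$ covariance matrix $Q$ and $Y\sim N(0,Q)$, let
\[
\Pi(y,Q)=\E\prod_{l\le m}\chi(y-bY_l).
\]
We claim that $\Pi(\cdot,Q)$ is even and non-decreasing in $|y|$ if $Q$ satisfies \eqref{eq:ultra}. The bounded non-negative functions with these two properties include $\chi$. They are closed under products and, by Anderson's inequality on the line, under convolution with a centered Normal law. This settles $m=1$.

For $m\ge2$, subtract the smallest entry of $Q$ from all entries. By \eqref{eq:ultra}, the result is block diagonal after a permutation, with at least two blocks, each satisfying \eqref{eq:ultra}. By induction the blocks are covariance matrices. So $\Pi(\cdot,Q)$ is a Normal convolution of the product of their functions $\Pi$, and the claim follows by induction.

Finally, expanding the logarithms in $T_i$ gives
\[
T_i\le\sum_{m\ge1}\frac1m\,\E\Big\langle\sup_{\sigma\in\cS,\ |y|\le|y'|}\{\Pi(y,Q^{(m)})-\Pi(y',Q^{(m)})\}\Big\rangle,\qquad Q^{(m)}=(Q_{ll'})_{l,l'\le m}.
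\]
The supremum lies in $[0,(1-e^{-B})^m]$. It is continuous in $Q^{(m)}$ because $\chi$ is Lipschitz uniformly in $\sigma$, and it vanishes under \eqref{eq:ultra}. The right side therefore tends to zero, contradicting $T_i\ge\gamma$.
\end{proof}

The next lemma is the analogue of Lemma~\ref{lem:pop} after $p-1$ coefficients have been fitted.

\begin{lemma}\label{lem:noise}
For all $\sigma\in\cS$ and regular $\xi$,
\[
\cM_\sigma(u+\xi)\ge\min(\mu_\sigma,\delta)+c\,\E\xi^2-C\eta_n .
\]
\end{lemma}

\begin{proof}
Let $t^2=\E\xi^2$, and let $Y$ be a standard Normal variable independent of $u$.

\emph{Step 1: $\xi=tY$.} Let $L_\sigma$ refer to the $n\times p$ design $G$. Then $\cM_\sigma(u+tY)$ is the expected minimum of $L_\sigma$ over a subset of $\{w_1=t\}$. We may assume that it is at most $\delta+\epsilon/2$, since otherwise the bound follows from $t\le R$. Put
\[
\eta=\cM_\sigma(u+tY)-\mu_\sigma+\eta_n\ge\eta_n .
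\]
We show that $t^2\le C\eta$.

Let $a_w=(\sigma\sqrt n)^{-1}(\psi(r_i/\sigma))_{i\le n}$, so that $\|a_w\|\le C$. By \ref{F2}, w.h.p.\ $L_\sigma(0)\ge\mu_\sigma-\eta_n$, and some $w$ with $w_1=t$ has $L_\sigma(w)\le\mu_\sigma+\eta\le\delta+\epsilon$. By Lemma~\ref{lem:basic}(b) and (c), w.h.p.\ this $w$ belongs to
\[
\cN=\{w:L_\sigma(w)\le\mu_\sigma+\eta,\ \|w\|\le b,\ \|a_w\|\ge c\},\qquad b^2=C(\eta+p/n).
\]
In particular $t\le b$, and we are done if $\eta\ge p/n$. So assume $\eta<p/n$.

Interpret suprema over an empty $\cN$ as zero. The law of $\cN$ is rotation invariant. For an independent $g\sim N(0,I_p)$ we therefore have
\[
\E\sup_{w\in\cN}|g\tr w|=\E\|g\|\ \E\sup_{w\in\cN}|w_1|\ge t\sqrt p/2 .
\]
Let $G'$ be an independent copy of $G$, and $W=\E\sup_{w\in\cN}a_w\tr G'w$. The process $M\mapsto\|Mg\|$ has sub-Gaussian increments with respect to the Frobenius norm. By Talagrand's comparison inequality (Vershynin, 2018, Section 8.6), its expected oscillation over any set of matrices is at most $C\,\E\sup_M\operatorname{tr}(M\tr G')$. Apply this, given $\cN$, to the matrices $a_ww\tr$. Since $\|a_ww\tr g\|\ge c|g\tr w|$ and $\|a_w\|\|w\|\le Cb$, we obtain
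\begin{equation}\label{eq:width}
t\sqrt p\le C(W+b).
\end{equation}

For $h>0$, the design $G+hG'$ has the law of a multiple of $G$, so its expected infimal loss is again $\mu_\sigma$. By Taylor's theorem, its loss at $w\in\cN$ is at most
\[
\mu_\sigma+\eta-hn^{-1/2}a_w\tr G'w+Ch^2b^2\|G'\|^2/n .
\]
Minimize over $\cN$, bound the loss by 1 if $\cN$ is empty, and take expectations. This gives $hW/\sqrt n\le\eta+C/n+Ch^2b^2$. The choice $h=\sqrt\eta/b$ yields $W\le Cb\sqrt{n\eta}$. Since $n\eta\ge1$ and $b^2\le Cp/n$, \eqref{eq:width} gives $t^2\le C\eta$.

\emph{Step 2: small $t$.} Consider $n$ times the minimum in the definition of $\cM_\sigma$ as a function $\Upsilon(y)$ of one variable $U_i=y$, with everything else fixed. It is a minimum of functions whose first two derivatives are bounded by $C$. So $\Upsilon$ is $C$-Lipschitz and $\Upsilon(y)-Cy^2$ is concave. Hence $\Upsilon''$ is a signed measure of total variation at most $C$ on each unit interval.

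The function $\bar\Upsilon(a)=\int\Upsilon(y)f_0(y-a)\,dy$ has second derivative $\int f_0(y-a)\,\Upsilon''(dy)$. Thus
\[
|\bar\Upsilon''(a)-\bar\Upsilon''(0)|\le C\sum_{k\in\mathbb Z}\ \sup_{y\in[k,k+1]}|f_0(y-a)-f_0(y)| .
\]
Since $f_0$ is continuous, unimodal and integrable, the right side is bounded and tends to zero as $a\to0$. The variables $\xi^2/t^2$ are uniformly integrable. Therefore
\[
\E\bar\Upsilon(\xi)=\bar\Upsilon(0)+t^2\bar\Upsilon''(0)/2+o(t^2)\qquad\text{as }t\to0,
\]
uniformly in $\Upsilon$ and in regular $\xi$. Replacing $\xi$ by $tY$ one row at a time gives $|\cM_\sigma(u+\xi)-\cM_\sigma(u+tY)|=o(t^2)$, uniformly in $n$. With Step 1, this proves the lemma for $t\le t_0$, where $t_0>0$ is a constant.

\emph{Step 3: $t>t_0$.} Choose $0<y_0\le t_0/6$ with $f_0(y_0)>f_0(2y_0)$. By \eqref{eq:PZ}, $\E D_y(\xi)\ge cD_y(3y_0)$ for all $y$. For $y\le y_0$,
\[
D_y(3y_0)\ge2y\{f_0(y_0)-f_0(2y_0)\},\qquad\E D_y(hY)\le2y\,\E\|f_0(\cdot+hY)-f_0\|_\infty .
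\]
For $y>y_0$, convexity gives $\E D_y(hY)\le(h/y_0)D_y(y_0)+d_h$, where $d_h=\PP(|hY|>y_0)$. So for all sufficiently small $h$ and all $y$ we have $\E D_y(hY)\le\E D_y(\xi)+d_h$. By \eqref{eq:D}, this says
\[
\PP(|u+\xi|\le y)\le\PP(|u+hY|\le y)+d_h .
\]
Lemma~\ref{lem:anderson} and Step 1 now give $\cM_\sigma(u+\xi)\ge\min(\mu_\sigma,\delta)+ch^2-d_h-o(1)$. Fix $h$ so small that $d_h\le ch^2/2$. The gain is then a positive constant, which suffices because $t\le R$.
\end{proof}

\subsection{Coordinate-wise consistency}

\begin{proposition}\label{prop:growth}
W.h.p., for all $\sigma\in\cS$ and all $w=A\tr(\beta-\beta^0)$ with $\|w\|\le R$,
\[
L_\sigma(w)\ge\min\big(\inf\nolimits_VL_\sigma,\ \delta\big)+c\|\beta-\beta^0\|_\infty^2-C\eta_n .
\]
\end{proposition}

\begin{proof}
For $p\le n^{11/12}$ this follows from Lemma~\ref{lem:basic}(c). So let $p>n^{11/12}$, and put $\tau=n^{-5/12}$.

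\emph{Step 1: replacement by Normal variables.} Let $J\subset\{1,\dots,q\}$. Let $T$ be a non-empty set of vectors with $\|w\|\le2R$ and $|w_k|\le2\tau$ for $k\notin J$. We claim that $\E\inf_TL_\sigma$ changes by at most $C\eta_n$ if all $z_{ik}$ with $k\notin J$ are replaced by independent standard Normal variables.

We use Lindeberg's method as in Chatterjee (2005). The function $L_\sigma$ has Lipschitz constant at most $Cn^{-1}\sum_i\|z_i\|$, which is at most $C\sqrt n$ in expectation and w.h.p. So passing to a $(1/n)$-net $T_0\subset T$ with $\log|T_0|\le Cn\log n$ costs $Cn^{-1/2}$. For $B=n^{1/12}$, the function
\[
-\frac1{Bn}\log\sum_{w\in T_0}e^{-BnL_\sigma(w)}
\]
is within $C\eta_n$ of $\min_{T_0}L_\sigma$. For $k\notin J$, its second derivative in $z_{ik}$ is Lipschitz in $z_{ik}$ with constant $CB^2\tau^3/n$. We replace the at most $nq$ entries one at a time. The first two moments match, so the total change in expectation is at most $CqB^2\tau^3\le Cn^{-1/12}$.

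\emph{Step 2: upper bound.} We show that
\begin{equation}\label{eq:upper}
\min(\E\inf\nolimits_VL_\sigma,\delta)\le\min(\mu_\sigma,\delta)+C\eta_n .
\end{equation}
We may assume $\mu_\sigma\le\delta$. For Normal $z$, \ref{F2} and Lemma~\ref{lem:basic}(b) show that w.h.p.\ the infimum over $V$ is attained at some $\|w\|\le R$. An independent uniform rotation of $V$ preserves the law of $L_\sigma$ and makes the direction of this minimizer uniform. W.h.p.\ its coordinates are then at most $C\sqrt{(\log n)/p}\le\tau$. So for $T=\{w\in V:\|w\|\le R,\ \|w\|_\infty\le\tau\}$ and Normal $z$, we have $\E\inf_TL_\sigma\le\mu_\sigma+C/n$. Step 1 with $J=\emptyset$ gives \eqref{eq:upper}.

\emph{Step 3: lower bound.} Let $a_j\in V$ be the $j$-th column of $A\tr\Sigma^{-1}$. Then $a_j\tr w=\beta_j-\beta_j^0$ and $\|a_j\|^2\le K$. For $j\le p$ and $|J|\le R^2/\tau^2$, let
\[
V'=\{v\in V:\ v_J=0,\ a_j\tr v=0\},
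\]
and let $V''$ be its orthogonal complement in $V$. Then $\dim V'\le p-1$ and $\dim V''\le|J|+1$. For $v''$ in a $(1/n)$-net of the ball of radius $R$ in $V''$, consider the set
\[
T=\{v''+v':\ v'\in V',\ \|v'\|\le R,\ |v_k''+v_k'|\le2\tau\text{ for }k\notin J\},
\]
if it is non-empty. After the replacement of Step 1, $z_i\tr v''$ is regular with variance $\|v''\|^2$. It is independent of the standard Gaussian process $(z_i\tr v')_{v'\in V'}$, because each $v'$ vanishes on $J$ and is orthogonal to $v''$. Dropping the coordinate constraints and applying Lemma~\ref{lem:noise}, we get for the original design
\begin{equation}\label{eq:lower}
\E\inf\nolimits_TL_\sigma\ge\min(\mu_\sigma,\delta)+c\|v''\|^2-C\eta_n .
\end{equation}

There are at most $\exp(Cn^{5/6}\log n)$ such sets $T$, while $n\eta_n^2=n^{5/6}\log^2n$. By \ref{F1} and \ref{F2}, w.h.p.\ \eqref{eq:upper} and \eqref{eq:lower} hold without the expectations, for all $T$ and all $\sigma\in\cS$.

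Given $w$, choose $j$ maximizing $|\beta_j-\beta_j^0|$ and $J=\{k:|w_k|>\tau\}$. The projection of $w$ onto $V''$ has norm at least $\|\beta-\beta^0\|_\infty/\sqrt K$. Let $v''$ be a net point within $1/n$ of this projection. Then $w$ is within $1/n$ of the corresponding $T$, and the Lipschitz bound of Step 1 completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:S}]
Replacing $k$ observations changes every $L_\sigma(w)$ by at most $k/n$, and we may assume $k/n\le\epsilon$. Let $\sigma_*$ be the infimum of $\hat\sigma$ on the modified sample. By Lemma~\ref{lem:basic}(a), $\sigma_*\in\cS$. The modified loss at scale $\sigma_*$ is at least $\delta$ everywhere, so $\inf_VL_{\sigma_*}\ge\delta-k/n$.

If $\hat\sigma(\beta)\le\sigma_*+\eta$, then \ref{F1} gives $L_{\sigma_*}(w)\le\delta+k/n+C\eta$. This is at most $\delta+\epsilon$ when $\eta+k/n$ is small, so $\|w\|\le R$ by Lemma~\ref{lem:basic}(b). Proposition~\ref{prop:growth} gives the result.
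\end{proof}

\subsection{Variable selection consistency}

Let $N^2=\max_jn^{-1}\sum_ix_{ij}^2$. Bounding the largest deviation by the Euclidean norm of all $p$ deviations gives $\E N^2\le K+C\sqrt{p/n}\le C$. An $n\times q$ matrix with independent centered entries and bounded fourth moments has expected norm $O(\sqrt n+\sqrt q)$ (Lata\l a, 2005). Hence $\|X\|=O_p(\sqrt n)$.

\begin{lemma}\label{lem:l1}
Let $d_i=\rho((u_i-x_i\tr\Delta)/\sigma)-\rho(u_i/\sigma)$. Then
\[
\sup_{\sigma\in\cS,\ \|\Delta\|_1\le n}\frac{|n^{-1}\sum_i(d_i-\E d_i)|}{\|\Delta\|_1+1/n}=O_p(\ell_n),\qquad
\sup_{\sigma\in\cS}\Big\|\frac1n\sum_i\psi(u_i/\sigma)x_i\Big\|_\infty=O_p(\ell_n).
\]
\end{lemma}

\begin{proof}
By symmetrization, we may replace the centered summands by $\varepsilon_id_i$ and $\varepsilon_i\psi(u_i/\sigma)x_i$, with independent random signs $\varepsilon_i$. Condition on the data and fix $\sigma$ and $b>0$. By contraction, the moment generating function of $b^{-1}\sup_{\|\Delta\|_1\le b}|\sum_i\varepsilon_id_i|$ at $t>0$ is bounded by that of $C\|\sum_i\varepsilon_ix_i\|_\infty$, and hence by $2p\exp(Ct^2nN^2)$. The same bound holds for $\|\sum_i\varepsilon_i\psi(u_i/\sigma)x_i\|_\infty$.

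The maxima over a grid of scales of mesh $1/n$ and over $b=2^k/n\le2n$, $k\ge0$, thus have conditional expectation at most $CN\sqrt{n\log n}$. Moving $\sigma$ to the grid changes $d_i$ by at most $C|x_i\tr\Delta|/n$ and $\psi(u_i/\sigma)$ by at most $C/n$. This changes either supremum by at most $CN/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}, part (i)]
Constants may now also depend on $\alpha$, $\zeta$ and the constants in \eqref{eq:tuning}. All statements hold with probability tending to one, simultaneously for all minimizers.

\emph{Step 1: the weights.} By Lemma~\ref{lem:basic}(a), a minimizer $\beta^*$ of $\hat\sigma$ satisfies $\|\beta^*-\beta^0\|\le C$. So
\[
\hat\sigma^2(\tilde\beta)\le\hat\sigma^2(\beta^*)+\tilde\lambda\|\beta^*\|^2/2\le\hat\sigma^2(\beta^*)+C\eta_n .
\]
Since $\hat\sigma\ge\epsilon$, Theorem~\ref{thm:S} gives $\|\tilde\beta-\beta^0\|_\infty\le C\sqrt{\eta_n}$.

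The last two conditions in \eqref{eq:tuning} imply $\sqrt{\eta_n}=o(\beta_{\min})$, so $\omega_j\le(2/\beta_{\min})^\zeta$ for $j\le s$. The penalty on $\beta_\I$ is convex, and its subgradients within a bounded distance of $\beta_\I^0$ have norm at most $C\pi_n$. For $j>s$,
\[
\lambda\alpha\omega_j\ge\Lambda:=c\lambda\eta_n^{-\zeta/2},\qquad\text{and}\qquad\Lambda/(\sqrt s\,\ell_n)\to\infty .
\]

\emph{Step 2: a Euclidean bound.} Put $\Delta=\hat\beta-\beta^0$, $w=A\tr\Delta$ and $\sigma=\hat\sigma(\hat\beta)$. Comparing $\hat\beta$ with $\beta^0$ in \eqref{eq:ada} gives
\begin{equation}\label{eq:basic}
\sigma^2-\hat\sigma^2(\beta^0)\le C\pi_n\|\Delta\|-\Lambda\|\Delta_\II\|_1 .
\end{equation}
We have $\hat\sigma(\beta^0)\to\sigma_0$ in probability and $\sigma\ge\epsilon(1+\|w\|)$. Hence \eqref{eq:basic} implies $\sigma\in\cS$ and $\|w\|\le R$. Since $L_\sigma(w)=\delta=L_{\hat\sigma(\beta^0)}(0)$, the mean value theorem gives
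\[
L_\sigma(w)-L_\sigma(0)=\{\sigma^2-\hat\sigma^2(\beta^0)\}\,\frac1{2n\bar\sigma^2}\sum_i\varphi(u_i/\bar\sigma)
\]
for some $\bar\sigma\in\cS$. By the uniform law of large numbers, the factor after the braces lies in $[c,C]$. Combining this with \eqref{eq:basic} and Lemmas~\ref{lem:pop} and~\ref{lem:l1} yields
\[
c\|\Delta\|^2+c\Lambda\|\Delta_\II\|_1\le O_p(\ell_n)\big(\sqrt s\|\Delta\|+\|\Delta_\II\|_1+1/n\big)+C\pi_n\|\Delta\| .
\]
Therefore
\begin{equation}\label{eq:l2}
\|\Delta\|=O_p(\sqrt s\,\ell_n).
\end{equation}

\emph{Step 3: irrelevant predictors.} By \eqref{eq:grad}, Lemma~\ref{lem:basic}(b), Lemma~\ref{lem:l1} and the Cauchy--Schwarz inequality,
\[
\|\nabla_\beta\hat\sigma^2(\hat\beta)\|_\infty\le C\Big\|\frac1n\sum_i\psi(u_i/\sigma)x_i\Big\|_\infty+CN\frac{\|X\Delta\|}{\sqrt n}=O_p(\sqrt s\,\ell_n)=o_p(\Lambda).
\]
A non-zero $\hat\beta_j$ with $j>s$ would require a partial derivative of absolute value at least $\Lambda$. So $\hat\beta_\II=0$.

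\emph{Step 4: relevant predictors.} The model with only the first $s$ predictors also satisfies \ref{A3}--\ref{A5}. Its unpenalized S-estimate and $\hat\beta_\I$ both lie within a bounded distance of $\beta^0_\I$. Comparing them in \eqref{eq:ada} shows that $\hat\beta_\I$ minimizes $\hat\sigma$ in this model up to $C\pi_n=o(\eta_n)$. Theorem~\ref{thm:S} gives $\|\Delta_\I\|_\infty\le C\sqrt{\eta_n}=o(\beta_{\min})$, so all signs are correct.
\end{proof}

\subsection{Asymptotic Normal distribution}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}, part (ii)]
We work on the event that the signs are correct, keep the notation $\Delta$ and $\sigma$, and drop the subscript $\I$. Put $v=\Sigma^{-1/2}v_n$. Stationarity and \eqref{eq:grad} give
\begin{equation}\label{eq:score}
\frac1n\sum_i\psi\big((u_i-x_i\tr\Delta)/\sigma\big)v\tr x_i=O_p(\pi_n)=o_p(n^{-1/2}).
\end{equation}

By \eqref{eq:l2}, $|L_\sigma(0)-\delta|\le C\|X\Delta\|/\sqrt n=O_p(\sqrt s\,\ell_n)$. Also $L_t(0)-\E\rho(u/t)=O_p(\ell_n)$ uniformly in $t\in\cS$, and the derivative of $t\mapsto\E\rho(u/t)$ is at most $-c$ on $\cS$. Hence $\sigma-\sigma_0=O_p(\sqrt s\,\ell_n)$.

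Since $\psi'$ is Lipschitz with compact support, uniformly in $u,t\in\R$ and $\sigma\in\cS$,
\[
\psi\Big(\frac{u-t}\sigma\Big)=\psi\Big(\frac u{\sigma_0}\Big)-\psi'\Big(\frac u{\sigma_0}\Big)\Big\{\frac t{\sigma_0}+\frac{u(\sigma-\sigma_0)}{\sigma_0^2}\Big\}+O\big(t^2+(\sigma-\sigma_0)^2\big).
\]
We insert this into \eqref{eq:score} and treat the terms in turn.

The coefficient of $\sigma-\sigma_0$ is a centered average of order $O_p(n^{-1/2})$, so this term is $o_p(n^{-1/2})$. With $b=\E\psi'(u/\sigma_0)>0$, a second moment calculation gives
\[
\Big\|\frac1n\sum_i\psi'(u_i/\sigma_0)(v\tr x_i)x_i-b\Sigma v\Big\|=O_p(\sqrt{s/n}).
\]
Its product with $\|\Delta\|$ is $o_p(n^{-1/2})$.

For the remainder we show that $n^{-1}\sum_i|v\tr x_i|x_ix_i\tr$ has norm $O_p(1)$. With probability at least $1-C/M^4$, all $|v\tr x_i|$ are at most $Mn^{1/4}$. Truncate the summands at this level. Their mean has norm at most $C$ by H\"older's inequality. By \ref{A3}, $\operatorname{Var}\|x\|^2\le Cs$. So the expected squared Frobenius distance of their average from its mean is at most
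\[
n^{-1}\E\big[(v\tr x)^2\|x\|^4\,1\{|v\tr x|\le Mn^{1/4}\}\big]\le C(s^2+M^2s\sqrt n)/n\to0 .
\]
The remainder therefore contributes $O_p(s\ell_n^2)=o_p(n^{-1/2})$. Altogether,
\[
\sqrt n\,v_n\tr\Sigma^{1/2}\Delta=\frac{\sigma_0}{b\sqrt n}\sum_i\psi(u_i/\sigma_0)\,v\tr x_i+o_p(1).
\]
The summands are centered, with variance $\E[\psi(u/\sigma_0)^2]$ and bounded fourth moments. Lyapunov's theorem completes the proof.
\end{proof}

\subsection{Failure beyond the exact-fit boundary}\label{app:fail}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Here $x_j,z_j,y\in\R^n$ denote columns of data, $\|\cdot\|_n=\|\cdot\|/\sqrt n$, and $m=\lceil(1-\delta)n\rceil$. Constants depend only on $\rho,\delta,\kappa$, and not on $h$. With probability tending to one:
\begin{enumerate}[label=(\alph*)]
\item $\|x_2\|_n\le2$, $\|y\|_n\le2$, $\|y-x_3\|_n\le2h$, $\|X\|\le C\sqrt p$ and $\hat\sigma(y)\le C$.
\item For a constant $c_0>0$, every $r$ with $\|r-y\|_n\le c_0$ has $\hat\sigma(r)\ge c$ and $\sum_i\varphi(r_i/\hat\sigma(r))\ge cn$.
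\item $\|X\tr a\|\ge c\sqrt p\,\|a\|$ for all $a$ with at most $m$ non-zero entries, and for all $a\in\R^n$ if $p\ge2n$.
\end{enumerate}
Statement (a) is standard. Statement (b) follows from the law of large numbers and the Lipschitz continuity of $\rho$ and $\varphi$. For (c), let $Z$ consist of the last $p-3$ columns of $X$. For a fixed unit vector $a$, $\PP(\|Z\tr a\|\le2t\sqrt p)\le(Ct)^{p-3}$. The unit vectors with at most $m$ non-zero entries have a $(t/C)$-net of size at most $2^n(C/t)^m$. Since $p-3\ge(1+c)m$, a union bound with small $t$ proves the first claim. The second is the same argument with $m$ replaced by $n$.

\emph{Step 1: the weights.} We show that there is $C_1\ge1$ such that, for small $h$ and every $\tilde\lambda>0$,
\begin{equation}\label{eq:leak}
|\tilde\beta_2|\le C_1|\tilde\beta_3| .
\end{equation}
The estimate $\tilde\beta$ minimizes $\mathcal O(\beta)=(2/\tilde\lambda)\hat\sigma^2(\beta)+\|\beta\|^2$. Put $r=y-X\tilde\beta$ and $\sigma=\hat\sigma(r)$. Suppose that
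\begin{equation}\label{eq:dual}
\tilde\beta=X\tr a\quad\text{with}\quad y\tr a\ge c\sqrt n\,\|a\| .
\end{equation}
Then $\tilde\beta_3\ge(c-2h)\sqrt n\|a\|$ and $|\tilde\beta_2|\le2\sqrt n\|a\|$ by (a), and \eqref{eq:leak} follows. There are three cases.

\emph{Case 1: $\|X\tilde\beta\|_n\le c_0$.} By (b), \eqref{eq:grad} and stationarity, $\tilde\beta=X\tr a$ with $a_i=\theta\psi(r_i/\sigma)$ for some $\theta>0$. Then
\[
y\tr a=r\tr a+\|\tilde\beta\|^2\ge\theta\sigma\sum_i\varphi(r_i/\sigma)\ge cn\theta,
\]
which gives \eqref{eq:dual}.

\emph{Case 2: $\|X\tilde\beta\|_n>c_0$ and $p\ge2n$.} Projection onto the row space of $X$ preserves the fit and reduces the norm, so $\tilde\beta=X\tr a$ for some $a$. By (c), there is $\beta'$ with $X\beta'=y$. The derivative of $\mathcal O((1-t)\tilde\beta+t\beta')$ at $t=0$ is $-(4/\tilde\lambda)\sigma^2+2(y\tr a-\|\tilde\beta\|^2)$, and it must vanish. So $y\tr a\ge\|\tilde\beta\|^2$. Also $\|\tilde\beta\|\ge c\sqrt{n/p}$ by (a), and $\|\tilde\beta\|\ge c\sqrt p\|a\|$ by (c). This gives \eqref{eq:dual}.

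\emph{Case 3: $\|X\tilde\beta\|_n>c_0$ and $p<2n$.} By (c), some $\beta$ of norm at most $C$ fits $m$ observations exactly. Hence
\[
c\le\|\tilde\beta\|^2\le v:=\mathcal O(\tilde\beta)\le C .
\]
Comparison with $\beta=0$ gives $\sigma\le C$.

We claim that for each $\nu\in(0,1)$, if $h$ is small enough and $\|d\|_n\le2h$, there is $\Delta$ with
\begin{equation}\label{eq:repair}
\|\Delta\|\le\nu,\qquad\hat\sigma(r+d-X\Delta)\le(1+\nu)\sigma .
\end{equation}
Let $\gamma>0$ be small in terms of $\nu$. Suppose first that more than $\gamma n$ residuals satisfy $\gamma\le|r_i|\le(1-\gamma)\sigma$. By \ref{A2}, the average of $\rho(r_i/((1+\nu)\sigma))$ is then below $\delta$ by a positive amount depending only on $\gamma$, $\nu$ and the constants above. Adding $d$ raises it by at most $Ch/\gamma$. So $\Delta=0$ works for small $h$.

Otherwise, let $I$ index the $m$ smallest $|r_i|$. These are all at most $\sigma$, and at most $n\delta/\rho(1-\gamma)-(n-m)$ of them exceed $(1-\gamma)\sigma$. Thus
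\[
\|r_I\|_n^2\le\gamma^2+C\{\gamma+\delta/\rho(1-\gamma)-\delta+1/n\}.
\]
By (c), some $\Delta$ with $\|\Delta\|\le C(\|r_I\|_n+2h)\le\nu$ fits $r+d$ exactly on $I$. This makes the scale zero and proves \eqref{eq:repair}.

Now put $t=\min(v,1)/2$ and $d=t(y-x_3)/(1-t)$, and let $e_3$ be the third unit vector. The coefficient vector $(1-t)(\tilde\beta+\Delta)+te_3$ has residuals $(1-t)(r+d-X\Delta)$. Minimality of $\tilde\beta$ and \eqref{eq:repair} give
\[
v\le(1-t)^2v+2t(1-t)\tilde\beta_3+t^2+C\nu .
\]
Since $v-(1-t)^2v-t^2\ge tv\ge c$, a small constant $\nu$ yields $\tilde\beta_3\ge v/4$. As $|\tilde\beta_2|\le\sqrt v\le Cv$, \eqref{eq:leak} holds in this case too.

\emph{Step 2: the second stage.} Fix $h$ so small that also $hC_1^{\bar\zeta}\le1/2$. Suppose $\hat\beta$ has the correct signs, and now let $r=y-X\hat\beta$. Then
\[
r/\hat\sigma(r)=\theta_0z_0+\theta_1z_1+\theta_2z_2\qquad\text{with }\theta_0>0 .
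\]
Let $Y$ be standard Normal and define $\theta_*>0$ by $\E\rho(\theta_*Y)=\delta$. By the uniform law of large numbers in three dimensions, $\|\theta\|=\theta_*+o_p(1)$ and \eqref{eq:grad} applies, uniformly over all such $r$. Define
\[
S_k(\theta)=\frac1n\sum_iz_{ik}\,\psi(\theta_0z_{i0}+\theta_1z_{i1}+\theta_2z_{i2}).
\]
The optimality conditions for the first three coefficients imply that, for some $\lambda'\ge0$,
\[
-S_1\ge\lambda'\omega_1,\qquad S_1+hS_2\ge\lambda'\omega_2,\qquad|S_2+hS_3|\le\lambda'\omega_3 .
\]
By \eqref{eq:leak}, $\lambda'\omega_3\le C_1^{\bar\zeta}\lambda'\omega_2\le C_1^{\bar\zeta}hS_2\le S_2/2$. Therefore
\begin{equation}\label{eq:chain}
0\le-S_1(\theta)\le hS_2(\theta)\le-2h^2S_3(\theta).
\end{equation}

The process $\sqrt nS_3$ is a centered empirical process whose summands are Lipschitz in $\theta$, with a square-integrable Lipschitz constant. On compact sets it is thus bounded in probability and asymptotically equicontinuous. For $k=1,2$, $S_k(\theta)\to\theta_k\E\psi'(\|\theta\|Y)$ uniformly on compact sets, and $\E\psi'(\theta_*Y)=\E[Y\psi(\theta_*Y)]/\theta_*>0$.

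So \eqref{eq:chain} forces $\theta=(\theta_*,0,0)+o_p(1)$, and then $\sqrt nS_3(\theta_*,0,0)\le o_p(1)$. These error terms do not depend on the hyper-parameters or on the minimizers. Since $\sqrt nS_3(\theta_*,0,0)$ converges to a non-degenerate centered Normal law, this event has probability at most $1/2+o(1)$.
\end{proof}

\end{document}
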